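# A second critical Hardy constant for Nash equilibria in the hierarchical control of semilinear heat equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which strengths $\mu\le\mu^*=(N-2)^2/4$ of a Hardy potential the two followers in a Stackelberg–Nash problem have a Nash equilibrium when their control cost $\alpha$ is large. The nonlinearity $F$ has a bounded Lipschitz derivative, and the followers act and observe away from the pole. The threshold is $\frac89\mu^*$ for $F(y,\nabla y)$ with $N\ge3$, and $\frac29N(N-3)$ for $F(y)$ with $N\ge6$.

Below the threshold there is a unique equilibrium, under a condition on the dimension or on the position of the sets. At and above it, if $F$ has a nondegenerate supporting plane at $0$, an explicit game with constant targets has no equilibrium for any $\alpha$. We find how fast its best approximate equilibria improve as $\alpha\to\infty$. Strictly above the threshold, if $F$ is also convex and one follower tracks the constant $1$ on a set that comes close enough to the pole, no leader admits a Nash equilibrium with zero final state, even when quasi-equilibria with this property exist.

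## 1. Introduction

In a Stackelberg–Nash strategy, a leader chooses a control and the followers answer with a Nash equilibrium of their own costs. For a nonlinear equation these costs need not be convex. One therefore controls the system of first-order conditions, whose solutions are called quasi-equilibria, and then tries to show that they are true equilibria when the followers' controls are expensive.

Araruna, Fernández-Cara and Santos [1] carried out this programme for the semilinear heat equation. Their equivalence result assumes bounded targets and $N\le12$ or $N\le14$, according to the initial datum. The two notions are compared further by Fernández-Cara and Marín-Gayte [10], and by Dong, Liu and Zhang [4] for quasilinear equations with small smooth data.

For the heat equation with potential $\mu/|x|^2$, the Hardy constant $\mu^*$ governs both well-posedness [2, 19] and null controllability [5, 18]. Lin and You [13] studied the hierarchical problem for this equation with a nonlinearity $F(y)$. Their Proposition 4.4 asserts that the two notions agree for large costs in the whole range $0\le\mu\le\mu^*$. We ask whether $\mu^*$ really is the critical constant for the followers' game. In general it is not.

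Let $N\ge3$, let $\Omega\subset\mathbb R^N$ be a bounded connected $C^2$ domain containing $0$, and put $Q=\Omega\times(0,T)$. Let $\mathcal O,\mathcal O_i,\mathcal O_{i,d}$ $(i=1,2)$ be nonempty open subsets of $\Omega$ with $0\notin\overline{\mathcal O_i}\cup\overline{\mathcal O_{i,d}}$. We treat two kinds of nonlinearity together by writing
$$\mathbf y=y\quad\text{if }k=0,\qquad \mathbf y=(y,\nabla y)\quad\text{if }k=1,$$
and likewise for other functions. Vectors in $\mathbb R^{1+kN}$ are written $\xi=\xi_0$ or $\xi=(\xi_0,\xi_1)$. For $0\le\mu\le\mu^*$ consider
$$
\begin{cases}
y_t-\Delta y-\dfrac{\mu}{|x|^2}y=F(\mathbf y)+f1_{\mathcal O}+v^11_{\mathcal O_1}+v^21_{\mathcal O_2}&\text{in }Q,\\
y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0.
\end{cases}\tag{1.1}
$$
Throughout, $F\in C^1$, $|F'|\le L$, and $F'$ is $L$-Lipschitz. The leader $f$, the initial datum $y_0$ and the targets $y_{i,d}$ are square integrable. Follower $i$ chooses $v^i\in H_i=L^2(\mathcal O_i\times(0,T))$ and pays
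$$
J_i(f;v)=\frac12\iint_{\mathcal O_{i,d}\times(0,T)}|y-y_{i,d}|^2+\frac{\alpha_i}2\|v^i\|^2,\qquad \alpha_i>0 .
$$
Set $H=H_1\times H_2$ and $\alpha=\min\{\alpha_1,\alpha_2\}$. Write $v+he_i$ for the pair obtained by adding $h$ to $v^i$. The *regret* of $v$ is
$$
\operatorname{Reg}(f;v)=\max_{i=1,2}\ \sup_{h\in H_i}\big[J_i(f;v)-J_i(f;v+he_i)\big].
$$
The pair $v$ is a *Nash equilibrium* if its regret is zero. It is a *quasi-equilibrium* if the Gâteaux derivative of $J_i$ with respect to $v^i$ vanishes for $i=1,2$.

The answer depends on the numbers
$$
\gamma=\frac{N-2}2-\sqrt{\mu^*-\mu},\qquad \nu=3\gamma+2k-N .
$$
Positive solutions behave like $|x|^{-\gamma}$ at the pole. The second variation of $J_i$ contains one adjoint state and two state variations, and their product has size $|x|^{-3\gamma-2k}$. This is integrable exactly when $\nu<0$. Since $\mu=\gamma(N-2-\gamma)$,
$$
\nu\ge0\iff
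\begin{cases}
N\ge6\ \text{ and }\ \mu\ge\frac29N(N-3),&k=0,\\[2pt]
\mu\ge\frac89\mu^*,&k=1 .
\end{cases}
$$

The positive results use the following condition, which serves only to estimate integrals away from the pole:
$$
N\le10-4k,\qquad\text{or}\qquad \overline{\mathcal O_j}\cap\overline{\mathcal O_{i,d}}=\emptyset\ \text{ for all }i,j.\tag{H}
$$
The negative results use the condition that, for some $c>0$,
$$
F(0)=0,\qquad G(\xi):=F(\xi)-F'(0)\cdot\xi\ \ge\ c\min\{|\xi_k|^2,1\}.\tag{F}
$$
Examples are $y^2/(1+y^2)$ and $\sqrt{1+y^2}-1$ for $k=0$, and $\sqrt{1+|\nabla y|^2}-1$ for $k=1$.

Our results are the following.

1. If $\nu<0$ and (H) holds, then for large $\alpha$, depending on the size of the data, there is exactly one quasi-equilibrium and it is a Nash equilibrium (Theorem 3.3).

2. If $\nu\ge0$ and (F) holds, two followers with the same sets and costs and with targets $1$ and $-1$ have no Nash equilibrium when $f=0$ and $y_0=0$, whatever $\alpha$ is (Theorem 4.3). Hence [13, Proposition 4.4] needs a restriction on $\mu$.

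3. If $\nu\ge0$ and (H) holds, the regret of a quasi-equilibrium is, for large $\alpha$, at most $e^{-c\alpha}$ when $\nu=0$ and at most $C\alpha^{-(N-\gamma)/\nu}$ when $\nu>0$ (Theorem 4.1). In the game of item 2, no pair of controls beats these rates, except for the constants.

4. Suppose $\mathcal O_1\cup\mathcal O_2\subset\mathcal O$, and that the leader alone can steer $y_0$ to zero. Then it can also do so against a quasi-equilibrium, and, in the setting of item 1, against the Nash equilibrium (Theorem 3.4). Now let $\nu>0$, let $F$ be convex and satisfy (F), and let $y_{1,d}=1$. If $\mathcal O_{1,d}$ comes sufficiently closer to the pole than all the control sets, then no Nash equilibrium has $y(T)=0$, for any leader, initial datum or costs (Theorem 4.6).

For example, when $N=3$ and $F=\sqrt{1+|\nabla y|^2}-1$, the equation is well posed up to $\mu=1/4$, but equilibria can be lost from $\mu=2/9$ on. At $\mu=1/4$ the optimal regret in item 3 has order $\alpha^{-5}$. To our knowledge these thresholds and phenomena are new.

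Section 2 describes solutions near the pole. Section 3 treats the case $\nu<0$ and Section 4 the case $\nu\ge0$.

We write $\|\cdot\|$ for $L^2$ norms and $B_r$ for $B(0,r)$. We fix $r_0\in(0,1)$ such that $B_{8r_0}\Subset\Omega$ meets none of the sets $\mathcal O_i,\mathcal O_{i,d}$. The positive constants $c,C$ may change from line to line.

## 2. Preliminaries

Put $Dz=\nabla z+\gamma|x|^{-2}xz=|x|^{-\gamma}\nabla(|x|^\gamma z)$. For $z\in C_c^\infty(\mathbb R^N\setminus\{0\})$, integration by parts gives
$$
\|Dz\|^2=\int\Big(|\nabla z|^2-\mu\frac{z^2}{|x|^2}\Big),\qquad -2\int z\,Dz\cdot\frac{x}{|x|}=(N-1-2\gamma)\int\frac{z^2}{|x|}.
$$
Since $N-1-2\gamma\ge1$,
$$
\int\frac{z^2}{|x|}\le2\|z\|\,\|Dz\|.\tag{2.1}
$$

Let $V$ be the completion of $C_c^\infty(\Omega\setminus\{0\})$ in the norm $\|Dz\|$. It equals $H_0^1(\Omega)$ for $\mu<\mu^*$, and it embeds compactly in $L^2(\Omega)$ for all $\mu\le\mu^*$ [19]. Hence $X=L^2(0,T;V)\cap H^1(0,T;V')$ embeds compactly in $L^2(Q)$. By (2.1),
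$$
\big\||x|^{-1/2}z\big\|+\big\||x|^{1/2}\mathbf z\big\|\le C\|Dz\|,\qquad \int_\Omega|\mathbf z||z|\le C\|z\|\|Dz\|\qquad(z\in V).\tag{2.2}
$$

Define $A:V\to V'$ by $\langle Az,\psi\rangle=(Dz,D\psi)$. A *coefficient* is a measurable map $b:Q\to\mathbb R^{1+kN}$ with $|b|\le L$; we put $b_1=0$ if $k=0$. Set
$$
P_bz=z_t+Az-b\cdot\mathbf z,\qquad P_b^*\phi=-\phi_t+A\phi-b_0\phi+\operatorname{div}(b_1\phi).
$$
The symbol $\mathcal P$ denotes either $P_b$, or $P_b^*$ after the substitution $t\mapsto T-t$. All constants in this section are independent of the coefficient $b$.

**Lemma 2.1.**

*(i) For $g\in L^2(0,T;V')$ and $z_0\in L^2(\Omega)$, the problem $\mathcal Pz=g$, $z(0)=z_0$ has a unique solution in $X$, and $\|z\|_X\le C(\|z_0\|+\|g\|_{L^2(0,T;V')})$. If $z_0=0$ and $g\in L^2(Q)$, then $\|z\|_{L^2(0,T;V)}\le C\|g\|_{L^1(0,T;L^2)}$, and $g\ge0$ implies $z\ge0$.*

*(ii) If $b_n\to b$ in measure and $g_n\to g$ in $L^2(Q)$, the corresponding solutions converge in $X$.*

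*(iii) Problem (1.1) has a unique solution $y\in X$. If $h\in L^2(Q)$ is added to its right-hand side, the state becomes $y+w$, where*
$$
P_bw=h,\qquad w(0)=0,\qquad b=\int_0^1F'(\mathbf y+\tau\mathbf w)\,d\tau.\tag{2.3}
$$

*Proof.* By (2.2), the form $(Dz,D\psi)-\int(b\cdot\mathbf z)\psi$ is bounded on $V\times V$, and on the diagonal it is at least $\frac12\|Dz\|^2-C\|z\|^2$. Lions' theorem and the energy inequality give (i). Positivity follows by testing with $z^-$.

For (ii), (2.2) and dominated convergence show that $(b_n-b)\cdot\mathbf z\to0$ in $L^2(0,T;V')$ for fixed $z\in X$. The same holds for the adjoint terms, so (i) applies to the difference of the solutions.

For (iii), (2.2) shows that $z\mapsto Az-F(\mathbf z)+Cz$ is Lipschitz and strongly monotone from $V$ to $V'$ when $C$ is large. Existence and uniqueness follow from [14, Ch. 2], and (2.3) follows by subtraction. ∎

Away from the pole all coefficients are bounded. There we use the classical local estimates of [11, Ch. II–IV], in the interior and at $\partial\Omega$: the $L^\infty$ bound for weak solutions with bounded source, the $W^{2,1}_p$ bound for $P_b$, and the parabolic Sobolev embeddings.

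At the pole we use a Harnack inequality for $|x|^\gamma z$. Without lower-order terms it is due to Moschini and Tesei [16]. We derive the form we need from Lierl and Saloff-Coste [12].

**Lemma 2.2.** *There are $\ell_0>0$ and $C_H=C_H(N,\mu)\ge2$ with the following property. Let $\ell\le\ell_0$, let $B(x_0,2\ell)\subset\Omega$, and let $z\ge0$ solve $\mathcal Pz=0$ in $Q'=B(x_0,2\ell)\times(t_0-4\ell^2,t_0)$. Then $u=|x|^\gamma z$ is continuous and, with $B=B(x_0,\ell)$,*
$$
\sup_{B\times(t_0-\ell^2,t_0)}u^2\le C\ell^{-N-2}\iint_{Q'}z^2,\qquad
\sup_{B\times(t_0-3\ell^2,t_0-2\ell^2)}u\le C_H\inf_{B\times(t_0-\ell^2,t_0)}u .
$$

*Proof.* The weight $m=|x|^{-2\gamma}$ belongs to the Muckenhoupt class $A_2$, so $m\,dx$ is doubling and supports a Poincaré inequality on all balls [7]. By [12, Section 4], nonnegative local weak solutions of
$$
mu_t=\operatorname{div}\big(m(\nabla u+u\beta_1)\big)+m(\beta_2\cdot\nabla u+\beta_0u)\tag{2.4}
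$$
with bounded measurable $\beta_j(x,t)$ are continuous. They also satisfy the $L^2(m\,dx\,dt)$ mean value inequality and the parabolic Harnack inequality. Because $m$ is homogeneous, scaling shows that the constants depend only on $N$ and $\gamma$ once $\ell|\beta_1|+\ell|\beta_2|+\ell^2|\beta_0|\le1$.

It remains to put our equation in the form (2.4). The origin has zero capacity for $m$, since $N-2\gamma\ge2$. Thus $z\mapsto|x|^\gamma z$ maps $V$ onto $H_0^1(\Omega;m)$, and the form of $P_b$ becomes
$$
\int\big[\nabla u\cdot\nabla\psi-(b_1\cdot\nabla u+b_0u+a u)\psi\big]m,\qquad a=-\gamma\,\frac{b_1\cdot x}{|x|^2}.
$$
The field $Y(x,t)=x\int_0^1a(\tau x,t)\tau^{N-1-2\gamma}d\tau$ satisfies $|Y|\le\gamma L$ and $\operatorname{div}(mY)=ma$. Hence $\int au\psi\,m=-\int Y\cdot\nabla(u\psi)\,m$. Both the form and its transpose are therefore of type (2.4). Finally, $u^2m=z^2$ and $m\ge c$ in $\Omega$. ∎

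When convenient, we continue equations beyond $t=T$, and we extend solutions with $z(0)=0$ by zero to $t<0$.

**Lemma 2.3.** *Let $B_R\subset\Omega$, and let $\mathcal Pz=g\in L^2(Q)$ with $z(0)=0$ and $g=0$ in $B_R\times(0,T)$. Then*
$$
|z(x,t)|\le C_R\,e^{-R^2/(32t)}\|g\|\,|x|^{-\gamma}\qquad\text{in }B_{R/4}\times(0,T).\tag{2.5}
$$
*If $\mathcal P=P_b$ and $R=8r_0$, then for $\theta\in(0,\frac12]$, $r\le r_0$ and every interval $I\subset(0,T)$,*
$$
\int_I\int_{\theta r<|x|<r}|\mathbf z|^2\le C_\theta\|g\|^2(|I|+r^2)\,r^{N-2\gamma-2k}.\tag{2.6}
$$

*Proof.* By splitting $g=g^+-g^-$ we may assume $z\ge0$. We follow Davies' method [3]. Let $\psi=(R-|x|)^+$ and $Z=e^{\lambda\psi}z$ with $\lambda>0$. Testing with $e^{2\lambda\psi}z$ and using (2.2), we get
$$
\tfrac12\tfrac{d}{dt}\|Z\|^2\le(2\lambda^2+C)\|Z\|^2+\|g(t)\|\|Z\| .
$$
Hence $\|z(t)\|_{L^2(B_{R/2})}\le Ce^{2\lambda^2t-\lambda R/2}\|g\|$. Taking $\lambda=R/(8t)$ gives the factor $e^{-R^2/(32t)}$, which increases with $t$. The mean value inequality with $\ell=\min\{\ell_0,R/8\}$ now gives (2.5).

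For $k=0$, (2.6) follows at once. For $k=1$, test over $I$ with $\chi^2z$, where $\chi=1$ on the shell, $\chi$ is supported in $\{\theta r/2<|x|<2r\}$, and $|\nabla\chi|\le C_\theta/r$. This bounds $\int_I\int\chi^2|\nabla z|^2$ by $C_\theta(1+|I|r^{-2})\sup_t\int_{\operatorname{supp}\chi}z^2$, and (2.5) applies. ∎

**Lemma 2.4.** *Let $U\subset\Omega\setminus\{0\}$ be open and nonempty, and let $\mathcal Pz=1_U$, $z(0)=0$.*

*(i) For each $t_1\in(0,T)$ there is $c>0$ such that $z\ge c|x|^{-\gamma}$ in $B_{2r_0}\times(t_1,T)$.*

*(ii) There is $C_0=C_0(N,\mu)$ such that, if $U\subset B_d$ and $B_{2d}\subset\Omega$, then $z(x,t)\ge e^{-C_0d^2/t}|x|^{-\gamma}$ for $x\in B_d$ and all small $t>0$.*

*Proof.* Let $z_\tau$ be the solution with source $1_{U\times(0,\tau)}$, and put $u_\tau=|x|^\gamma z_\tau$. Then $0\le z_\tau\le z$ and $\|z_\tau\|_{L^2(0,T;V)}\le C\tau$. Testing with a fixed $0\le\chi\in C_c^\infty(U)$ of integral one gives
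$$
(z_\tau(2\tau),\chi)\ge\tau-C\tau^{3/2}.
$$
So for small $\tau$ there is $x_\tau\in\operatorname{supp}\chi$ with $u_\tau(x_\tau,2\tau)\ge c\tau$. Lemma 2.2 applies to $z_\tau$ after time $\tau$.

For (i), fix a small $\tau\le t_1/4$. Since $\Omega$ is connected, a Harnack chain of bounded length joins $(x_\tau,2\tau)$ to any point of $B_{2r_0}\times(t_1,T)$.

For (ii), take $\tau=t/4$. Divide the segment from $(x_\tau,t/2)$ to $(x,t)$ into $n=\lceil16d^2/t\rceil$ equal steps, and put $\ell^2=t/(4n)$. Each step has duration $2\ell^2$ and spatial length less than $\ell$. For small $t$ the Harnack inequality applies at each step, so $u_\tau(x,t)\ge ct\,C_H^{-n}$. We may take $C_0=17\log C_H$. ∎

## 3. The integrable case

### 3.1. The optimality system

This subsection holds for all $\mu\in[0,\mu^*]$. Given $v\in H$ with state $y$, define the adjoint states $\phi^i=\phi^i(v)$ by
$$
P^*_{F'(\mathbf y)}\phi^i=(y-y_{i,d})1_{\mathcal O_{i,d}},\qquad\phi^i(T)=0.\tag{3.1}
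$$
Put $\mathcal R(\xi,\zeta)=F(\xi+\zeta)-F(\xi)-F'(\xi)\cdot\zeta$. Our assumptions on $F$ give
$$
|\mathcal R(\xi,\zeta)|\le2L\min\{|\zeta|^2,|\zeta|\},\qquad|\mathcal R(\xi,\zeta)-\mathcal R(0,\zeta)|\le2L|\xi||\zeta|.\tag{3.2}
$$

Let $y+w$ be the state of $v+he_i$. Then $P_{F'(\mathbf y)}w=h1_{\mathcal O_i}+\mathcal R(\mathbf y,\mathbf w)$. Testing with $\phi^i$ gives the exact identity
$$
\begin{aligned}
J_i(f;v+he_i)-J_i(f;v)={}&(\phi^i+\alpha_iv^i,h)_{H_i}+\frac{\alpha_i}2\|h\|^2\\
&+\frac12\iint_{\mathcal O_{i,d}\times(0,T)}w^2+\iint_Q\phi^i\,\mathcal R(\mathbf y,\mathbf w).
\end{aligned}\tag{3.3}
$$
With $b$ as in (2.3), inequality (2.2) bounds the last term by $C\|h\|\,\big\||x|^{-1/2}\phi^i\,|b-F'(\mathbf y)|\big\|$. This is $o(\|h\|)$ by dominated convergence. Therefore $v$ is a quasi-equilibrium if and only if
$$
v^i=-\alpha_i^{-1}\phi^i(v)\big|_{\mathcal O_i\times(0,T)},\qquad i=1,2,\tag{3.4}
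$$
and every Nash equilibrium is a quasi-equilibrium.

We say that the data have *size at most $M$* if the norms of $f,y_0,y_{1,d},y_{2,d}$ are at most $M$.

**Proposition 3.1.** *For data of size at most $M$ and $\alpha\ge\alpha_0(M)$, quasi-equilibria exist, and all of them lie in the unit ball of $H$.*

*Proof.* Let $\Phi(v)$ denote the right-hand side of (3.4). By Lemma 2.1, $\|\phi^i(v)\|_X\le C(1+M+\|v\|)$. For large $\alpha$, the map $\Phi$ thus preserves the closed unit ball and has no fixed point outside it. It is continuous by Lemma 2.1(ii), and compact because $X$ embeds compactly in $L^2(Q)$. Schauder's theorem applies. ∎

The size of the last term of (3.3) is measured by
$$
\omega(\varepsilon)=
\begin{cases}
\varepsilon^2,&\nu<0,\\
\varepsilon^2\log(e+1/\varepsilon),&\nu=0,\\
\varepsilon^2+\varepsilon^q,&\nu>0,
\end{cases}
\qquad\text{where }\ q=\frac{N-\gamma}{\gamma+k}=2-\frac{\nu}{\gamma+k}\ \text{ for }\nu\ge0 .
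$$
When $\nu>0$ we have $1<q<2$ and $q/(2-q)=(N-\gamma)/\nu$. In all cases $\omega(\varepsilon)/\varepsilon$ is increasing.

**Lemma 3.2.** *Let $b,\tilde b$ be coefficients, and let*
$$
P_b^*\phi=g1_{\mathcal O_{i,d}},\quad\phi(T)=0,\qquad P_{\tilde b}w=h1_{\mathcal O_1\cup\mathcal O_2},\quad w(0)=0,
$$
*with $g,h\in L^2(Q)$. Under (H),*
$$
\iint_Q|\phi|\min\{|\mathbf w|^2,|\mathbf w|\}\le C\|g\|\,\omega(\|h\|),\tag{3.5}
$$
$$
\iint_Q|\phi||\mathbf w|^2\le C\|g\|\|h\|^2\qquad\text{if }\nu<0.\tag{3.6}
$$
*Without (H), the same bounds hold with $\|g\|_{L^\infty}$ in place of $\|g\|$.*

*Proof.* Put $\varepsilon=\|h\|$.

*Near the pole.* Consider the shells $r/2<|x|<r$ with $r=2^{-j}r_0$. By Lemma 2.3 and the Cauchy–Schwarz inequality, the integrals of $|\phi||\mathbf w|^2$ and of $|\phi||\mathbf w|$ over such a shell are at most
$$
C\|g\|\varepsilon^2r^{-\nu}\qquad\text{and}\qquad C\|g\|\varepsilon\,r^{N-2\gamma-k},
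$$
respectively. Note that $N-2\gamma-k\ge1$. If $\nu<0$, sum the first bound over all shells. If $\nu\ge0$, use the first bound where $r^{\gamma+k}\ge\varepsilon$ and the second elsewhere. In both cases the sum is at most $C\|g\|\omega(\varepsilon)$.

*Away from the pole.* We show that the integral of $|\phi||\mathbf w|^2$ over $Q_0=(\Omega\setminus B_{r_0})\times(0,T)$ is at most $C\|g\|\varepsilon^2$.

Suppose first that $N\le10-4k$. Define $p_j$ by $\frac1{p_j}=\frac12-\frac j{N+2}$ for $j=1,2$. The $W^{2,1}_2$ estimate gives $\|\mathbf w\|_{L^{p_{2-k}}(Q_0)}\le C\varepsilon$.

Let $\chi(x)$ be smooth, zero near the pole, and equal to $1$ outside $B_{r_0}$. The energy estimate bounds $\chi\phi$ in $L^{p_1}(Q)$. Thus $\chi\phi$ solves the backward heat equation with source $g_0+\operatorname{div}g_1$, where $\|g_0\|+\|g_1\|_{L^{p_1}}\le C\|g\|$. The space $W^{2,1}_{p_2'}$ embeds in $L^2$, with gradients in $L^{p_1'}$. By duality, $\|\chi\phi\|_{L^{p_2}}\le C\|g\|$. Hölder's inequality now applies, because $\frac1{p_2}+\frac2{p_{2-k}}\le1$ is equivalent to $N\le10-4k$.

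Suppose next that the closures in (H) are disjoint. Each point of $\overline\Omega\setminus B_{r_0}$ then has a neighbourhood in which one of the two sources vanishes. In a smaller neighbourhood, either $|\phi|\le C\|g\|$ or $|\mathbf w|\le C\varepsilon$. A finite covering and the $L^2$ bounds give the claim.

Finally, $|\phi|\le C\|g\|_{L^\infty}$ in $Q_0$ whether or not (H) holds. This proves the last assertion. ∎

### 3.2. Existence and uniqueness of the Nash equilibrium

Assume (H), and let $v$ be a quasi-equilibrium as in Proposition 3.1. By (2.3) and (3.2)–(3.5),
$$
\operatorname{Reg}(f;v)\le\sup_{\varepsilon>0}\Big(C_M\,\omega(\varepsilon)-\frac\alpha2\varepsilon^2\Big),\tag{3.7}
$$
where $C_M$ is independent of $\alpha_1,\alpha_2$.

**Theorem 3.3.** *Assume $\nu<0$ and (H). For data of size at most $M$ and $\alpha\ge\alpha_0(M)$, there is exactly one quasi-equilibrium, and it is the unique Nash equilibrium.*

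*Proof.* By (3.7), every quasi-equilibrium has zero regret once $\alpha\ge2C_M$. It remains to show that $\Phi$ is a contraction of the unit ball.

Let $v,\tilde v$ lie in that ball, with states $y,\tilde y$ and adjoint states $\phi^i,\tilde\phi^i$. For $h\in H_i$ let $P_{F'(\mathbf y)}W=h1_{\mathcal O_i}$, $W(0)=0$. Testing both adjoint equations with $W$ gives
$$
(\phi^i-\tilde\phi^i,h)_{H_i}=\iint_{\mathcal O_{i,d}\times(0,T)}(y-\tilde y)W+\iint_Q\tilde\phi^i\,\big(F'(\mathbf y)-F'(\tilde{\mathbf y})\big)\cdot\mathbf W .
$$
The last term is bounded in absolute value by
$$
L\Big(\iint_Q|\tilde\phi^i||\mathbf y-\tilde{\mathbf y}|^2\Big)^{1/2}\Big(\iint_Q|\tilde\phi^i||\mathbf W|^2\Big)^{1/2}\le C_M\|v-\tilde v\|\|h\|,
$$
by (2.3) and (3.6). The other term obeys the same bound. Hence $\|\Phi(v)-\Phi(\tilde v)\|\le C_M\alpha^{-1}\|v-\tilde v\|$. ∎

### 3.3. Null controllability

Call $y_0$ *steerable* if some leader drives (1.1) with $v=0$ to $y(T)=0$. If $F(0)=0$, then $y_0=0$ is steerable. The next statement is elementary, and we record it for comparison with Theorem 4.6.

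**Theorem 3.4.** *Let $\mathcal O_1\cup\mathcal O_2\subset\mathcal O$ and let $y_0$ be steerable. For all $\mu\in[0,\mu^*]$, all targets and all costs, some leader admits a quasi-equilibrium with $y(T)=0$. If $\nu<0$, (H) holds and $\alpha$ is large, this pair is the unique Nash equilibrium for that leader.*

*Proof.* Let $g$ steer $y_0$ to zero, with state $y$. Define $\phi^i$ from this $y$ by (3.1), and put
$$
v^i=-\alpha_i^{-1}\phi^i\big|_{\mathcal O_i\times(0,T)},\qquad f=g-v^11_{\mathcal O_1}-v^21_{\mathcal O_2}.
$$
The state of $(f,v)$ is again $y$, so (3.4) holds. For $\alpha\ge1$, the norm of $f$ is bounded independently of the costs, and Theorem 3.3 applies. ∎

## 4. The non-integrable case

From now on $\nu\ge0$. In particular $\gamma>0$.

### 4.1. Approximate equilibria

**Theorem 4.1.** *Assume (H). For data of size at most $M$ and $\alpha\ge\alpha_0(M)$, every quasi-equilibrium satisfies*
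$$
\operatorname{Reg}(f;v)\le e^{-c\alpha}\quad\text{if }\nu=0,\qquad \operatorname{Reg}(f;v)\le C\alpha^{-(N-\gamma)/\nu}\quad\text{if }\nu>0,
$$
*with $c,C$ independent of the costs.*

*Proof.* If $\nu=0$ and $\alpha$ is large, the expression in (3.7) is positive only when $\varepsilon\le e^{-c\alpha}$, and it is then at most $C_M\omega(e^{-c\alpha})$. If $\nu>0$ and $\alpha\ge4C_M$, it is at most $C_M\varepsilon^q-\alpha\varepsilon^2/4\le C\alpha^{-q/(2-q)}$. ∎

### 4.2. Nonexistence of Nash equilibria

The next lemma shows that the bound on each shell in Lemma 3.2 is attained.

**Lemma 4.2.** *Assume (F). Let $0\le t_0<t_1<T$, and let $P_bW=1_{\mathcal O_1\times(t_0,T)}$, $W(0)=0$. There are $\theta\in(0,\frac12]$ and $c,C>0$, independent of $b$, with the following property. Let $r\le r_0$, let $I\subset(t_1,T)$ be an interval with $|I|\ge r^2$, and put $S=\{\theta r<|x|<r\}\times I$. Then, for $0<\varepsilon\le r^{\gamma+k}$,*
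$$
\iint_S|\mathbf W|^2\le Cr^{-2\gamma-2k}|S|,\qquad\iint_SG(\varepsilon\mathbf W)\ge c\,\varepsilon^2r^{-2\gamma-2k}|S| .
$$

*Proof.* By Lemmas 2.3 and 2.4(i),
$$
c_1|x|^{-\gamma}\le W\le C_1|x|^{-\gamma}\qquad\text{in }B_{2r_0}\times(t_1,T).
$$
Choose $\theta$ with $c_1\theta^{-\gamma}\ge C_1+1$. The first assertion is then (2.6).

Along each ray, $W$ falls by at least $r^{-\gamma}$ between the radii $\theta r$ and $r$. So for $k=1$ the mean over $S$ of $\zeta=r^{\gamma+k}|\nabla^kW|$ is at least some constant $2a$ with $0<a\le1$. For $k=0$ the same is immediate. The mean of $\zeta^2$ is at most $C$, so the Cauchy–Schwarz inequality gives $|S\cap\{\zeta\ge a\}|\ge a^2|S|/C$. On this set, (F) gives $G(\varepsilon\mathbf W)\ge ca^2\varepsilon^2r^{-2\gamma-2k}$. Elsewhere $G\ge0$. ∎

**Theorem 4.3.** *Assume $\nu\ge0$ and (F). Let $\mathcal O_1=\mathcal O_2$, $\mathcal O_{1,d}=\mathcal O_{2,d}=:\mathcal O_d$, $\alpha_1=\alpha_2=\alpha$, and*
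$$
f=0,\qquad y_0=0,\qquad y_{1,d}=1,\qquad y_{2,d}=-1 .
$$
*Then for every $\alpha>0$ there is no Nash equilibrium. Moreover, for large $\alpha$, the number $\delta_\alpha=\inf_{v\in H}\operatorname{Reg}(0;v)$ satisfies*
$$
e^{-C\alpha}\le\delta_\alpha\le e^{-c\alpha}\quad\text{if }\nu=0,\qquad c\,\alpha^{-(N-\gamma)/\nu}\le\delta_\alpha\le C\alpha^{-(N-\gamma)/\nu}\quad\text{if }\nu>0 .
$$

*Proof.* All constants in this proof are independent of $\alpha$.

**Step 1: the costs.** The state $y_\sigma$ depends only on $\sigma=v^1+v^2$, and it vanishes for $\sigma=0$. Let $P^*_{F'(0)}p=1_{\mathcal O_d}$, $p(T)=0$, so that $p\ge0$. Put
$$
E(\sigma)=\frac12\iint_{\mathcal O_d\times(0,T)}y_\sigma^2,\qquad\Pi(\sigma)=\iint_Qp\,G(\mathbf y_\sigma).
$$
Since $P_{F'(0)}y_\sigma=\sigma1_{\mathcal O_1}+G(\mathbf y_\sigma)$, we have
$$
J_i(0;v)=E(\sigma)+(-1)^i\big[(p,\sigma)_{H_1}+\Pi(\sigma)\big]+\frac\alpha2\|v^i\|^2+\text{const}.
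$$
By Lemma 2.1 and the last assertion of Lemma 3.2,
$$
0\le E(\sigma)\le C\|\sigma\|^2,\qquad0\le\Pi(\sigma)\le C\omega(\|\sigma\|).
$$

Now let $\sigma$ be the constant $\varepsilon>0$. By (2.3), $y_\sigma=\varepsilon W$ with $W$ as in Lemma 4.2 and $t_0=0$. On $B_{r_0}\times I$, with $I=(T/3,2T/3)$, Lemma 2.4(i) gives $p\ge c|x|^{-\gamma}$. Apply Lemma 4.2 on the disjoint shells with $r=\theta^j\min\{r_0,\sqrt{T/3}\}$ and $r^{\gamma+k}\ge\varepsilon$. Summing over these $r$, we get
$$
\Pi(\varepsilon)\ge c\,\varepsilon^2\sum_r r^{-\nu}\ge c_2\,\omega(\varepsilon)\qquad\text{for small }\varepsilon.\tag{4.1}
$$

**Step 2: two deviations.** Take any $v\in H$ and put $\delta=\operatorname{Reg}(0;v)$. Let each follower in turn add the same $h$ to its control, and sum the two resulting inequalities. The bracketed terms cancel, leaving
$$
-2\delta\le2E(\sigma+h)-2E(\sigma)+\alpha(\sigma,h)+\alpha\|h\|^2.\tag{4.2}
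$$

Next let the first follower add $h$ or $-h$, where $h=\varepsilon-\sigma$, and sum again. The linear terms cancel, and $\Pi(\sigma-h)\ge0$. By (4.1), for small $\varepsilon\ge\|\sigma\|$,
$$
2\delta\ge c_2\,\omega(\varepsilon)-2\Pi(\sigma)-C_2(1+\alpha)\varepsilon^2.\tag{4.3}
$$

**Step 3: nonexistence.** Suppose $\delta=0$. Taking $h=-\sigma$ in (4.2) gives $E(\sigma)=0$. Thus $y_\sigma$ vanishes on $\mathcal O_d\times(0,T)$, and so $E(\sigma+h)\le C\|h\|^2$ for all $h$. Taking $h=-\tau\sigma$ in (4.2) and letting $\tau\downarrow0$ gives $\sigma=0$. Then (4.3) fails for small $\varepsilon$, because $\omega(\varepsilon)/\varepsilon^2\to\infty$.

**Step 4: the rates.** For large $\alpha$, (4.2) with $h=-\sigma/2$ gives $\delta\ge\alpha\|\sigma\|^2/16$.

Since $\omega(\eta\varepsilon)\le\eta\,\omega(\varepsilon)$ for $\eta\in(0,1)$, we can fix $\eta$ so that $\|\sigma\|\le\eta\varepsilon$ implies $2\Pi(\sigma)\le\frac{c_2}2\omega(\varepsilon)$. Define $\varepsilon$ by
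$$
\omega(\varepsilon)=\Theta\alpha\varepsilon^2,\qquad\Theta=8C_2/c_2 .
$$
Then $\varepsilon\to0$ as $\alpha\to\infty$. If $\|\sigma\|\le\eta\varepsilon$, (4.3) gives $\delta\ge C_2\alpha\varepsilon^2$. Otherwise $\delta\ge\eta^2\alpha\varepsilon^2/16$. The lower bounds follow, since $\varepsilon\ge e^{-\Theta\alpha}$ for $\nu=0$ and $\varepsilon\ge(\Theta\alpha)^{-1/(2-q)}$ for $\nu>0$.

For the upper bounds, $v^1=-v^2=p/\alpha$ is a quasi-equilibrium with state zero. Its adjoint equations have bounded sources, so (3.7) holds without (H). We conclude as in Theorem 4.1. ∎

**Remark 4.4.** Take $F(y)=y^2/(1+y^2)\in W^{2,\infty}(\mathbb R)$, $N\ge6$ and $\frac29N(N-3)\le\mu\le\mu^*$. For every $\alpha$, the game above has a quasi-equilibrium and no equilibrium. This contradicts [13, Proposition 4.4] as stated. The step that fails there is uniqueness for the optimality system of a single follower. Theorem 3.3 establishes the equivalence for $\nu<0$ under our assumptions.

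### 4.3. Loss of null controllability

Theorem 4.3 concerns one leader. To rule out every leader, we use the fact that the condition $y(T)=0$ forces the state to be exponentially small near the pole just before time $T$.

For equations with regular coefficients, estimates of this kind belong to the theory of parabolic unique continuation [6, 9]. We use its method of self-similar variables and convex weights, as in [15]; see [8] for these variables in the presence of a Hardy potential. We give a full proof, because $\nabla y$ need not be square integrable when $\mu=\mu^*$.

**Lemma 4.5.** *Let $B_R\subset\Omega$. Suppose $y\in X$ satisfies $P_by=0$ in $B_R\times(0,T)$ and $y(T)=0$. Then, for small $s>0$,*
$$
\int_{T-s}^T\int_{B_{R/4}}\big(y^2+|Dy|^2\big)\le Ce^{-R^2/(32s)} .
$$

*Proof.* Put $a=R^2/32$, and let $0<\delta<s_0<\frac12\min\{a,1,T\}$, with $s_0$ to be fixed below. Choose $\chi\in C_c^\infty(B_R)$ equal to $1$ on $B_{R/2}$. Choose a smooth $\chi_1(t)$ equal to $0$ for $t\le T-s_0$ and to $1$ for $t\ge T-s_0/2$.

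Extend $z=\chi\chi_1y$ by zero. Since $y(T)=0$, we have $z_t+Az=b\cdot\mathbf z+g$ on $\mathbb R^N\times\mathbb R$. Here $g\in L^2$ vanishes where $|x|<R/2$ and $t>T-s_0/2$.

Introduce the variables
$$
s=T+\delta-t=e^{-\tau},\qquad\eta=x/\sqrt s,\qquad U(\eta,\tau)=s^{N/4}e^{-|\eta|^2/8}z(x,t).
$$
Then $U$ has compact support. A direct computation gives $U_\tau+\mathcal HU=\Gamma:=\Gamma'+\Gamma''$, where
$$
\mathcal H=A+\frac{|\eta|^2}{16},\qquad\Gamma'=sb_0U+\sqrt s\,b_1\cdot\Big(\nabla U+\frac\eta4U\Big),\qquad\Gamma''=s^{1+N/4}e^{-|\eta|^2/8}g .
$$
The operator $\mathcal H$ on $L^2(\mathbb R^N)$ is defined by closing the form $\|DU\|^2+\frac1{16}\|\eta U\|^2$ from $C_c^\infty(\mathbb R^N\setminus\{0\})$. It is nonnegative. Its resolvent is compact, by local compactness of $V$ and the growth of $|\eta|^2$.

Put $\lambda(\tau)=ae^\tau$ and $K=\mathcal H+\lambda$. On the supports of $U$ and $\Gamma$ we have $\lambda\ge1$. We claim that
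$$
\int e^{2\lambda}\|K^{1/2}U\|^2d\tau\le32\int\lambda e^{2\lambda}\|K^{-1/2}\Gamma\|^2d\tau.\tag{4.4}
$$
It suffices to prove this for the coefficients $U_j,\Gamma_j$ along one eigenfunction of $\mathcal H$, with eigenvalue $\Lambda\ge0$. Then $K=\Lambda+\lambda$, and $u=(\lambda/K)^{1/2}e^\lambda U_j$ satisfies
$$
u_\tau+(\Lambda-\lambda)u=(\lambda/K)^{1/2}e^\lambda\Gamma_j+\frac{\Lambda}{2K}u .
$$
Square this identity and integrate. The cross term on the left equals $\int\lambda u^2$, so
$$
\int\big[\lambda+(\Lambda-\lambda)^2\big]u^2\le2\int\frac\lambda Ke^{2\lambda}\Gamma_j^2+\frac12\int u^2 .
$$
The last term can be absorbed because $\lambda\ge1$. Since $K^2\le8\lambda[\lambda+(\Lambda-\lambda)^2]$, we obtain (4.4).

For $\psi$ in the form domain we have $\|\psi\|\le\lambda^{-1/2}\|K^{1/2}\psi\|$. By (2.1), also $\int\psi^2/|\eta|\le2\lambda^{-1/2}\|K^{1/2}\psi\|^2$. Using $|\nabla U|\le|DU|+\gamma|U|/|\eta|$, we deduce
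$$
|\langle\Gamma',\psi\rangle|\le C\sqrt{s/\lambda}\;\|K^{1/2}U\|\,\|K^{1/2}\psi\|,\qquad C=C(N,L).
$$
Thus $\lambda\|K^{-1/2}\Gamma'\|^2\le Cs_0\|K^{1/2}U\|^2$. Fix $s_0$ so small that this term is absorbed in (4.4).

We also have $\lambda\|K^{-1/2}\Gamma''\|^2\le\|\Gamma''\|^2$ and
$$
s\,\|e^{-|x|^2/(8s)}Dz\|^2=\big\|DU+\tfrac\eta4U\big\|^2\le2\|\mathcal H^{1/2}U\|^2 .
$$
Returning to the original variables, with $d\tau=dt/s$, we find
$$
\iint e^{(2a-|x|^2/4)/s}\big(z^2+|Dz|^2\big)\,dx\,dt\le C\iint e^{(2a-|x|^2/4)/s}g^2\,dx\,dt .
$$
On the support of $g$, either $2a-|x|^2/4\le0$ or $s\ge s_0/2$. The right-hand side is therefore bounded independently of $\delta$. Let $\delta\to0$, and note that $2a-|x|^2/4\ge R^2/32$ in $B_{R/4}$. ∎

**Theorem 4.6.** *Assume $\nu>0$, and let $F$ be convex and satisfy (F). There is $\kappa=\kappa(N,\mu,k)>0$ with the following property. Suppose that, for some ball $B_R\subset\Omega$,*
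$$
B_R\cap(\mathcal O\cup\mathcal O_1\cup\mathcal O_2)=\emptyset,\qquad\mathcal O_{1,d}\cap B_{\kappa R}\ne\emptyset,\qquad y_{1,d}=1 .
$$
*Then, for all $y_0$, $f$, $y_{2,d}$ and $\alpha_1,\alpha_2>0$, no Nash equilibrium satisfies $y(T)=0$. More precisely, whenever $y(T)=0$, the control $v^1$ is not a local minimizer of $J_1(f;\cdot,v^2)$.*

*Proof.* With $C_0$ from Lemma 2.4, choose $\kappa\in(0,\frac18]$ such that
$$
C_0\kappa^2<\frac{\nu}{64(N+3)}.\tag{4.5}
$$
Since $\nu\le N/2-1$, this implies $C_0\kappa^2<1/128$. Put $d=\kappa R$.

Suppose that $y(T)=0$ and that $v^1$ is a local minimizer. Then the linear term in (3.3) vanishes for $i=1$. Since $F(0)=0$, the state solves an equation $P_by=0$ in $B_R\times(0,T)$. The constants below may depend on all the data, on the costs and on $v$.

**Step 1: the sign of the adjoint state.** By interior regularity, $y(t)\to0$ as $t\to T$, uniformly on the compact set $\overline{\mathcal O_{1,d}}\cap\overline{B_{R/2}}\subset B_R\setminus\{0\}$.

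Split the source $(y-1)1_{\mathcal O_{1,d}}$ of $\phi^1$ into its parts inside and outside $B_{R/2}$. For $t$ near $T$, the inner part is at most $-\frac121_{\mathcal O_{1,d}\cap B_d}$. Apply comparison and Lemma 2.4(ii) to the inner part, and (2.5) with radius $R/2$ to the outer part. For $x\in B_d$ and $t$ near $T$, this gives
$$
|x|^\gamma\phi^1(x,t)\le-\tfrac12e^{-C_0d^2/(T-t)}+Ce^{-R^2/(128(T-t))}.
$$
Because $C_0d^2<R^2/128$, there is $t_0\in(0,T)$ such that
$$
\phi^1(x,t)\le-\tfrac14e^{-C_0d^2/(T-t)}|x|^{-\gamma}\qquad\text{in }B_d\times(t_0,T).\tag{4.6}
$$

**Step 2: the deviation.** Take $h=\varepsilon1_{\mathcal O_1\times(t_0,T)}$. By (2.3), the state changes by $w=\varepsilon W$, with $W$ as in Lemma 4.2. We use that lemma with $t_1=(t_0+T)/2$.

The function $W$ vanishes for $t<t_0$. By the $W_p^{2,1}$ estimates, $\mathbf W$ is bounded outside $B_d$, uniformly in $\varepsilon$. So the region outside $B_d$ contributes $O(\varepsilon^2)$ to the last term of (3.3). Inside $B_d$, convexity gives $\mathcal R\ge0$, and hence $\phi^1\mathcal R(\mathbf y,\mathbf w)\le0$. Therefore, for every measurable $S\subset B_d\times(t_0,T)$,
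$$
J_1(f;v+he_1)-J_1(f;v)\le C\varepsilon^2+\iint_S\phi^1\,\mathcal R(\mathbf y,\mathbf w).\tag{4.7}
$$

**Step 3: the choice of scale.** For small $s>0$ put
$$
r=\exp\Big(-\frac{R^2}{64(N+3)s}\Big),\qquad\varepsilon=r^{\gamma+k},\qquad S=\{\theta r<|x|<r\}\times(T-2s,T-s).
$$
Then $|S|=c\,s\,r^N$ and $r/s\to0$ as $s\to0$. Lemma 4.2 gives
$$
\iint_S|\mathbf w|^2\le C|S|,\qquad\iint_SG(\mathbf w)\ge c|S| .
$$
Lemma 4.5 gives
$$
\iint_S|\mathbf y|^2\le Cr^{-2}e^{-R^2/(64s)}=Cr^{N+1}=o(|S|).
$$
By (3.2), $\mathcal R(\mathbf y,\mathbf w)\ge G(\mathbf w)-2L|\mathbf y||\mathbf w|$. Hence $\iint_S\mathcal R(\mathbf y,\mathbf w)\ge c|S|$ for small $s$.

We insert this and (4.6) into (4.7), using $r^{N-\gamma}=\varepsilon^2r^{-\nu}$. The result is
$$
J_1(f;v+he_1)-J_1(f;v)\le\varepsilon^2\left[C-c\,s\exp\Big(\Big(\frac{\nu}{64(N+3)}-C_0\kappa^2\Big)\frac{R^2}s\Big)\right].
$$
By (4.5), the right-hand side is negative for all small $s$, while $\|h\|\to0$ as $s\to0$. This contradicts local minimality. ∎

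**Remark 4.7.** The hypotheses of Theorem 4.6 allow $\mathcal O_1\cup\mathcal O_2\subset\mathcal O$ and $\mathcal O\cap\mathcal O_{i,d}\neq\emptyset$. In that case every steerable datum can be driven to zero against a quasi-equilibrium, by Theorem 3.4. No datum, not even $y_0=0$, can be driven to zero against a Nash equilibrium.

This failure occurs even when equilibria exist for every leader. Suppose the followers share their observation set and the target $1$. Then every minimizer of
$$
\frac12\iint_{\mathcal O_{1,d}\times(0,T)}|y-1|^2+\sum_{i=1}^2\frac{\alpha_i}2\|v^i\|^2
$$
is a Nash equilibrium; compare [17] for linear equations. A minimizer exists by the direct method. Indeed, if $h_n\rightharpoonup0$ in (2.3), the solutions $w_n$ are precompact in $L^2(Q)$, and the energy inequality then gives $w_n\to0$.

**Remark 4.8.** Theorem 4.6 does not cover $\nu=0$, and the constant $\kappa$ given by its proof tends to zero with $\nu$. It also requires a convex, hence unbounded, nonlinearity and a target that does not decay as $t\to T$. We therefore do not decide whether, for $\nu\ge0$ and the rapidly decaying targets of [13, Theorem 4.5], some leader always attains the final state against a true Nash equilibrium.
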